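\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{rmrk}{Remark}
\newtheorem{exmpl}{Example}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\cV}{\mathcal V}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}

\title{A sharp bound for the $2$-capacity of the second variation\\
by its skew-symmetric part and its negative spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $K$ be a Volterra operator with square integrable kernel which is symmetric
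on a subspace of finite codimension $d$, for instance the second variation at a
totally singular extremal. Let $\cA$ be its skew-symmetric part and
$\lambda_{\pm r}$ the positive and negative eigenvalues of the restriction. If
$\sum|\lambda_{-r}|^{1/2}<\infty$, we prove that the $2$-capacity
$\xi=\lim(\pi r)^2\lambda_r$ satisfies
$\sqrt\xi\le\sqrt{2\pi d\|\cA\|_1}+2\sum|\lambda_{-r}|^{1/2}$, and that both
constants are optimal. When the Morse index is finite we compute $\xi$ with no
further regularity assumption and find the optimal bound for each positive
eigenvalue. Capacities of even order $j\ge4$ admit no bound of this kind.
\end{abstract}

\noindent\textbf{Keywords:} second variation, singular extremal, capacity,
Morse index, Volterra operator.

\section*{Introduction}

We study pairs $(K,\cV)$ made of the following objects:
\begin{itemize}
\item a nonzero operator on $L^2([0,1],\R^k)$ of \emph{Volterra type},
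\begin{equation}\label{eq:volterra}
K(v)(t)=\int_0^tV(t,\tau)v(\tau)\,d\tau,\qquad V\in L^2;
\end{equation}
\item a closed subspace $\cV$ of finite codimension $d$ such that
\begin{equation}\label{eq:symmetric}
\langle u,Kv\rangle=\langle Ku,v\rangle\qquad\forall\,u,v\in\cV.
\end{equation}
\end{itemize}
Baranzini \cite{B} identified these pairs with the compact parts of second
variations of optimal control problems. He showed that the skew-symmetric part
$\cA=\frac12(K-K^*)$ has finite rank and determines $K$. For piecewise analytic
data, extending a result of Agrachev \cite{A}, he showed that the eigenvalues of
$Q(v)=\langle v,Kv\rangle$ on $\cV$ either decay faster than any power or behave
like $\xi/(\pi r)^j$ for an integer $j$. The coefficient $\xi$ is the
\emph{$j$-capacity}. He also bounded the $1$-capacity by the spectrum of $\cA$.

At a totally singular extremal of finite Morse index the $1$-capacity is zero, by
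the Goh condition. So this bound is empty for exactly those totally singular
extremals which can be optimal. We ask whether $\cA$ still controls the
capacities which survive.

By itself it does not. Example~\ref{ex:circle} gives, after scaling, pairs with
$d=1$, trace norm $\|\cA\|_1=\frac12$ and $2$-capacity $\pi L$, for every integer
$L\ge1$. These pairs have $L-1$ negative eigenvalues, and our main result,
Theorem~\ref{thm:capacity}, says that negative eigenvalues are the only
obstruction. If they satisfy $\sum|\lambda_{-r}|^{1/2}<\infty$, the $2$-capacity
obeys
\begin{equation}\label{eq:main}
\sqrt\xi\le\sqrt{2\pi d\,\|\cA\|_1}+2\sum_{r\ge1}\sqrt{|\lambda_{-r}|},
\end{equation}
with optimal constants. For finite Morse index we also obtain a formula for $\xi$
which needs only $V\in L^2$ (Theorem~\ref{thm:formula}) and the best bound for
each positive eigenvalue (Theorem~\ref{thm:eigenvalue}). At even orders $j\ge4$
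the answer is negative (Proposition~\ref{prop:higher}).

Several classical results are close to ours. Volterra operators with finite rank
skew-symmetric part were studied by Gohberg and Krein \cite{GK1,GK2}. The
existence of $\lim r^2\lambda_r$ when the negative spectrum is small goes back to
Krein, see \cite[Chapter IV]{GK1}. Our proof recovers it, but what we claim as new
is the bound and the value of the limit. Inequality \eqref{eq:main} is a relative
of the reverse Lieb--Thirring inequality \cite{GGM,S}, which follows from a trace
formula of Zakharov and Faddeev \cite{ZF}. We also argue by a trace formula;
formulas of that kind for scalar indefinite strings on a half-line are in
\cite{EK}.

When $\cA$ has rank two, more is known. Pairs of finite index are then described
by a monotone angle \cite{WW,RS}, and Theorem~\ref{thm:formula} for $L^2$ data
amounts to Krein's asymptotic formula for a string \cite{KK}.
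Theorem~\ref{thm:eigenvalue} is then essentially a Lyapunov inequality at higher
eigenvalues \cite{K,CV}. Here the rank is arbitrary, and the constants do not
depend on it.

Section~\ref{sec:overview} contains the statements and
Sections~\ref{sec:capacity}--\ref{sec:eigenvalue} the proofs. In
Section~\ref{sec:control} we deduce a lower bound for the Morse index of a totally
singular extremal.

\section{Overview of the main results}\label{sec:overview}

Let $(K,\cV)$ be a pair. We list the eigenvalues of $Q|_\cV$ with multiplicity as
$\lambda_1\ge\lambda_2\ge\dots\ge0$ and $\lambda_{-1}\le\lambda_{-2}\le\dots\le0$,
completing a finite list with zeros. The \emph{Morse index} $\iota$ is the number
of negative eigenvalues. For $s>0$ put
\[
N_\pm(s)=\#\{r\ge1:|\lambda_{\pm r}|\ge1/s\}.
\]

\begin{definition}
For even $j$, the \emph{$j$-capacity} of the pair is
$\lim_{r\to+\infty}(\pi r)^j\lambda_r$, if this limit exists. Equivalently, its
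$j$-th root is $\lim_{s\to+\infty}\pi s^{-1/j}N_+(s)$.
\end{definition}

This is the number $\xi_+$ of \cite{B}, except that we ask for no estimate of the
remainder.

By \cite[Theorem 2]{B}, if $\cA$ has rank $2m$ there is a $2m\times k$ matrix
$Z_t$, whose rows are linearly independent in $L^2$, such that
\begin{equation}\label{eq:Z}
V(t,\tau)=Z_t^*JZ_\tau,\qquad J=\begin{pmatrix}0&-I\\ I&0\end{pmatrix}.
\end{equation}
If $\pm i\rho_1,\dots,\pm i\rho_m$, with $\rho_l>0$, are the nonzero eigenvalues
of $\cA$, its trace norm is $\|\cA\|_1=2\sum\rho_l$.

\begin{thm}\label{thm:capacity}
Suppose that $\sum_r|\lambda_{-r}|^{1/2}<\infty$. Then the $2$-capacity $\xi$
exists and satisfies \eqref{eq:main}. The result is sharp in the following senses.
\begin{itemize}
\item[(i)] For any $\rho_1,\dots,\rho_m>0$ and any $d\ge m$ there is a pair with
these data and $\iota=0$ for which \eqref{eq:main} is an equality.
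\item[(ii)] The factor $2$ in front of the sum cannot be lowered, even if $2\pi$
is replaced by a larger constant.
\item[(iii)] There is a pair with $d=1$, $\lambda_{-r}=O((r\log r)^{-2})$ and
$r^2\lambda_r\to+\infty$.
\end{itemize}
\end{thm}

If $\iota$ is finite, we may apply the theorem on the orthogonal complement in
$\cV$ of the negative eigenvectors. This gives
\begin{equation}\label{eq:index}
\xi\le2\pi(d+\iota)\|\cA\|_1.
\end{equation}

When $Z$ has enough derivatives, the capacities are computed in \cite{B} from the
matrices
\[
A_{2l+1}(t)=\big(Z_t^{(l)}\big)^*JZ_t^{(l)},\qquad
A_{2l+2}(t)=\big(Z_t^{(l)}\big)^*JZ_t^{(l+1)},\qquad l\ge0.
\]
The next theorem shows that finiteness of the index supplies the last derivative.
For $q=0$ it assumes nothing else.

\begin{thm}\label{thm:formula}
Let $q\ge0$ and $j=2q+2$. Suppose that $\iota<\infty$, that $Z\in W^{q,2}$, and
that $A_1,\dots,A_{2q}$ vanish almost everywhere. Then for almost every $t$ there
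is a symmetric matrix $A_j(t)\ge0$ such that
\begin{equation}\label{eq:Aj}
\frac1h\big(Z^{(q)}_{t+hx}\big)^*JZ^{(q)}_{t+hy}\longrightarrow(y-x)A_j(t)
\quad\text{in }L^2([-1,1]^2)\text{ as }h\to0,
\end{equation}
and the $j$-capacity exists and equals
$\big(\int_0^1\tr A_j(t)^{1/j}\,dt\big)^j$.
\end{thm}

For smooth $Z$ the matrix in \eqref{eq:Aj} is the one defined above. Our third
result is not asymptotic.

\begin{thm}\label{thm:eigenvalue}
Suppose that $\iota<\infty$ and let $D=d+\iota$. Then for every $r\ge1$
\begin{equation}\label{eq:eigenvalue}
\lambda_r\le\frac{\|\cA\|_1}{r+D}\,\tan\frac{\pi D}{2(r+D)}.
\end{equation}
For all $r,D\ge1$ there is a pair for which equality holds.
\end{thm}

For large $r$, \eqref{eq:eigenvalue} exceeds the asymptotic bound given by
\eqref{eq:index} by a factor $\pi^2/4$. Thus neither inequality contains the other.

Finally we consider $j\ge3$. A nonzero capacity of odd order forces infinite
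index \cite[Theorem 1]{B}, so only even orders are of interest.

\begin{prop}\label{prop:higher}
Let $j\ge4$ be even. There are pairs with analytic $Z$, $k=1$, $d=j/2$, $\iota=0$
and $j$-capacity $1$ for which $\|\cA\|_1$ is arbitrarily small.
\end{prop}

\section{Proof of Theorem \ref{thm:capacity}}\label{sec:capacity}

We first encode the spectrum in a holomorphic function
(Lemmas~\ref{lem:oscillation} and~\ref{lem:w}) and then prove an inequality for
functions of that type (Lemma~\ref{lem:herglotz}).

Identify $(p,x)\in\R^{2m}$ with $p+ix\in\C^m$, so that $J$ is multiplication by
$i$, and let $\sigma(\eta,\eta')=\langle J\eta,\eta'\rangle$. We write $|\cdot|$
for the Hilbert--Schmidt norm of a matrix and $\dagger$ for the conjugate
transpose. A change of time, with $Z$ and $v$ multiplied by the square root of the
Jacobian, replaces $K$ by a unitarily equivalent operator. So we may use any time
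interval, bounded or not.

Let $Ev=\int_0^1Z_tv(t)\,dt$. This map is onto, $G=EE^*$ is positive definite and
$\cA=\frac12E^*JE$. By \eqref{eq:symmetric}, $E\cV$ is isotropic, so it lies in a
Lagrangian subspace $\Pi$. A symplectic change of $Z$ does not affect $K$. By
Williamson's theorem we can arrange that $G$ commutes with $J$, and by a further
unitary change that $\Pi=\R^m$. The nonzero eigenvalues of $\cA$ are those of
$\frac12JG$, hence
\begin{equation}\label{eq:a}
a:=\frac12\int_0^1|Z_t|^2dt=\frac12\tr G=\|\cA\|_1.
\end{equation}
The space $\cV_\Pi=E^{-1}\Pi$ has codimension $m$ and contains $\cV$, and $K$ is
symmetric on it. By the min-max principle its counting functions $N^\Pi_\pm$
satisfy
\begin{equation}\label{eq:minmax}
N_\pm\le N_\pm^\Pi\le N_\pm+d-m.
\end{equation}
We shall often use the following \emph{splitting}. If the time interval is cut
into subintervals $I$ and $\int_IZ_tv(t)\,dt\in\Pi$ for each of them, then
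$Q(v)=\sum_IQ(v1_I)$, because $\sigma$ vanishes on $\Pi$.

We recall some standard facts on Lagrangian subspaces. Each of them is
$\Lambda=u\R^m$ with $u$ unitary, and $U=uu^T$ depends only on $\Lambda$. Given
$\Lambda$ and $\Lambda'$, there are an orthonormal basis $e_l$ of $\Lambda'$ and
\emph{angles} $\chi_l$, defined modulo $\pi$, such that the vectors
$e^{i\chi_l}e_l$ form an orthonormal basis of $\Lambda$. One has
$UU'^{-1}e_l=e^{2i\chi_l}e_l$. The velocity of a curve of Lagrangian subspaces is
the quadratic form $\dot\Lambda(\eta)=\sigma(\eta,\dot\eta)$ on $\Lambda$, and its
Hermitian extension has matrix $\frac1{2i}\dot UU^{-1}$. The \emph{rotation} of
the curve is the increment of $\frac12\arg\det U$, that is $\int\tr\dot\Lambda$.

Let $\Phi^s_t$ be the fundamental solution of the Jacobi system
\begin{equation}\label{eq:jacobi}
\dot\eta=sZ_tZ_t^*J\eta.
\end{equation}
For real $s$ put $\Lambda^s_t=\Phi^s_t\Pi$, and let $P^s_t$ be the orthogonal
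projection onto $\Lambda_t^s$.

\begin{lemma}\label{lem:oscillation}
The angles $\alpha_l(s)$ of $\Lambda^s_1$ with respect to $\Pi$ can be chosen
continuous and strictly increasing in $s$, with $\alpha_l(0)=0$. For $s>0$,
\[
N^\Pi_\pm(s)=\sum_l\big\lfloor|\alpha_l(\pm s)|/\pi\big\rfloor.
\]
The function $\theta=\sum_l\alpha_l$ is the rotation of $t\mapsto\Lambda_t^s$, and
\begin{equation}\label{eq:theta}
\theta(s)=s\int_0^1|Z_t^*JP^s_t|^2dt,\qquad
\pi N^\Pi_\pm(s)\le|\theta(\pm s)|\le\pi\big(N_\pm^\Pi(s)+m\big).
\end{equation}
\end{lemma}

\begin{proof}
Along a solution of \eqref{eq:jacobi} with initial value independent of $s$ we
have
\begin{equation}\label{eq:velocity}
\sigma(\eta,\partial_t\eta)=s|Z_t^*J\eta|^2,\qquad
\sigma(\eta,\partial_s\eta)\big|_{t=1}=\int_0^1|Z_t^*J\eta|^2dt.
\end{equation}
If $Z_t^*J\eta\equiv0$, then $\eta$ is constant, and it is zero because the rows
of $Z$ are independent. So the analytic curve $s\mapsto\Lambda_1^s$ has positive
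definite velocity. By Rellich's theorem its angles can be chosen analytic, and
they have positive derivative.

The orthogonal complement of $\cV_\Pi$ is $E^*J\Pi$. Hence $v$ is an eigenvector
with eigenvalue $1/s$ if and only if $v=sZ_t^*J\eta$, where
$\eta(t)=\eta_0+\int_0^tZ_\tau v(\tau)\,d\tau$ belongs to $\Pi$ for $t=0$ and
$t=1$. Such an $\eta$ solves \eqref{eq:jacobi}, and $\eta\mapsto v$ is injective.
Thus the multiplicity of $1/s$ is $\dim\Lambda_1^s\cap\Pi$, which is the number of
angles in $\pi\mathbb Z$. This gives the formula for $N_\pm^\Pi$ and the
inequalities.

Finally $\Lambda^s_t=\Pi$ when $s=0$ or $t=0$. So the rotation from $(0,0)$ to
$(1,s)$ can be computed along either variable, and \eqref{eq:velocity} gives the
formula for $\theta$.
\end{proof}

The function in the next lemma is a finite-interval version of the Floquet
exponent of Johnson and Moser \cite{JM}.

\begin{lemma}\label{lem:w}
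There is a function $w$, holomorphic near the closed upper half-plane and with
$\im w\ge0$ there, such that $w(0)=0$ and $w'(0)=a$. On the real axis $\re w$ is
nondecreasing and $|\re w-\theta|\le\pi m/2$.
\end{lemma}

\begin{proof}
Consider \eqref{eq:jacobi} in $\C^{2m}$ for complex $s$. Let
$T=\frac1{\sqrt2}\binom{I}{iI}$, so that $JT=-iT$, and write
$\Phi^s_1T=TB(s)+\bar TC(s)$ with $m\times m$ matrices $B$, $C$. Along solutions,
\[
\frac d{dt}\,\eta^\dagger iJ\eta=2\im s\,|Z_t^*J\eta|^2.
\]
Therefore $B^\dagger B-C^\dagger C\ge I$ for $\im s\ge0$, and so $|\det B|\ge1$.
Put $w=i\log\det B$, with $w(0)=0$. Then $\im w\ge0$. From
$\Phi_1^s=I+sGJ+O(s^2)$ we get $w'(0)=\tr T^\dagger GT=\frac12\tr G=a$.

For real $s$, the symplectic map $\Phi^s_1$ acts on $\C^m$ as
$z\mapsto\bar Bz+C\bar z$, and $\bar B\bar B^\dagger-CC^\dagger=I$. In particular
$\bar B^{-1}C$ is a strict contraction. The rotation of the curve
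$s\mapsto\Phi_1^s(e^{i\phi}\Pi)$, counted from $s=0$, is
\[
\theta_\phi(s)=\arg\det(\bar B+e^{-2i\phi}C)
=\re w(s)+\im\tr\log\big(I+e^{-2i\phi}\bar B^{-1}C\big).
\]
The last term has absolute value at most $\pi m/2$ and zero mean in $\phi$. Since
$\theta_0=\theta$ and every $\theta_\phi$ increases by \eqref{eq:velocity}, the
lemma follows.
\end{proof}

\begin{lemma}\label{lem:herglotz}
Let $w$ be holomorphic near the closed upper half-plane, with $\im w\ge0$ there,
$w(0)=0$, and $\re w$ nondecreasing on $\R$. Put $u(s)=-\re w(-s)$ and suppose
that $\int_1^\infty u(s)s^{-3/2}ds<\infty$. Then
$\ell=\lim_{s\to+\infty}s^{-1/2}\re w(s)$ exists, and for every $c>0$
\begin{equation}\label{eq:sumrule}
\ell\le c\,w'(0)+\frac1\pi\int_{c^2}^\infty u(s)\frac{\sqrt{s-c^2}}{s^2}\,ds.
\end{equation}
\end{lemma}

\begin{proof}
The variable $z=\sqrt{s+c^2}$ maps the upper half-plane onto the first quadrant
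$\Omega$. The function $\varphi(y)=u(c^2+y^2)$ is nonnegative and nondecreasing
for $y\ge0$, and $\int_1^\infty\varphi(y)y^{-2}dy<\infty$. For $\re z>0$ define
\[
h(z)=\frac2\pi\int_0^\infty\frac{z\,\varphi(y)}{z^2+y^2}\,dy.
\]
Then $\re h$ is the Poisson integral of $\varphi(|y|)$, and $h(z)=o(|z|)$ at
infinity in closed subsectors. Moreover $\im h\ge0$ in $\Omega$. Indeed $\varphi$
is a positive superposition of indicator functions of half-lines $(y_0,\infty)$,
and each of these contributes $\frac2\pi\arctan(z/y_0)$, or $1$ if $y_0=0$.

The function $g(z)=w(z^2-c^2)+h(z)$ has $\im g\ge0$ in $\Omega$, and its real part
tends to zero on the positive imaginary axis. By reflection it extends to the
upper half-plane, with $g(-\bar z)=-\overline{g(z)}$ and $\im g\ge0$. Because of
this symmetry its Herglotz representation reads
\begin{equation}\label{eq:g}
g(z)=\ell z+\int_\R\frac{z}{x^2-z^2}\,d\mu(x),\qquad\ell\ge0,\quad\mu\ge0,\quad
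\int_\R\frac{d\mu(x)}{1+x^2}<\infty.
\end{equation}

It follows that $w_R(s)=R^{-1/2}w(Rs)$ converges to $\ell\sqrt s$, locally
uniformly in the open upper half-plane, as $R\to+\infty$. The $w_R$ have
nonnegative imaginary part and are bounded at $s=i$, so they are $O(1/\im s)$ on
bounded sets, uniformly in $R$. Hence their boundary values converge as
distributions. The functions $\re w_R$ are monotone on $\R$ and their limit is
continuous, so they converge pointwise. At $s=1$ we get
$R^{-1/2}\re w(R)\to\ell$. In particular $\ell$ does not depend on $c$.

For $z\in\Omega$ we have $\im\frac{z^2}{x^2-z^2}\ge0$, so \eqref{eq:g} gives
$\im(zg)\ge\ell\im s$. As a function of $s$, the product $zg$ is holomorphic near
$s=0$ and real at that point. Letting $s\to0$ along the imaginary axis we obtain
\[
\ell\le\frac{d(zg)}{ds}\Big|_{s=0}
=c\,w'(0)+\frac2\pi\int_0^\infty\frac{y^2\varphi(y)}{(c^2+y^2)^2}\,dy.
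\]
Here $w'(0)$ is real, because $\im w$ has a minimum on $\R$ at $0$. The
substitution $s=c^2+y^2$ gives \eqref{eq:sumrule}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:capacity}, first part]
We have
\begin{equation}\label{eq:integrals}
\int_0^\infty N_-(s)s^{-3/2}ds=2\sum_r|\lambda_{-r}|^{1/2},\qquad
\int_{c^2}^\infty\frac{\sqrt{s-c^2}}{s^2}\,ds=\frac\pi{2c}.
\end{equation}
By \eqref{eq:minmax}, \eqref{eq:theta} and Lemma~\ref{lem:w}, the differences
$|\re w(\pm s)|-\pi N_\pm(s)$ are bounded. So Lemma~\ref{lem:herglotz} applies,
and $\pi s^{-1/2}N_+(s)\to\ell$. Thus the $2$-capacity exists and equals $\ell^2$.
Since $u\le\pi(N_-^\Pi+\frac32m)$, we also get
\begin{equation}\label{eq:rough}
\ell\le ca+\int_{c^2}^\infty\Big(N_-^\Pi(s)+\frac32m\Big)
\frac{\sqrt{s-c^2}}{s^2}\,ds.
\end{equation}

To remove the excess $m/2$, extend $Z$ periodically to $[0,L]$, where $L$ is a
positive integer. This multiplies $a$ by $L$. The new space $\cV_\Pi$ contains the
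direct sum of $L$ copies of the old one with codimension $(L-1)m$, and $Q$ splits
on this sum. So the new counting functions lie between $LN^\Pi_\pm$ and
$LN_\pm^\Pi+(L-1)m$, and $\ell$ is multiplied by $L$. Apply \eqref{eq:rough} to
the new pair, divide by $L$ and let $L\to\infty$. The result is \eqref{eq:rough}
with $m$ in place of $\frac32m$.

By \eqref{eq:minmax} we have $N_-^\Pi+m\le N_-+d$, and \eqref{eq:integrals} yields
\[
\ell\le ca+\frac{\pi d}{2c}+2\sum_r|\lambda_{-r}|^{1/2}.
\]
The choice $c^2=\pi d/(2a)$ gives \eqref{eq:main}.
\end{proof}

The sharpness statements all come from one example.

\begin{exmpl}\label{ex:circle}
Take $m=k=1$, $Z_t=e^{-it}$ on $[0,\pi L]$ with $L$ a positive integer, and
$\cV=\cV_\Pi$. Then $d=1$ and $\|\cA\|_1=\pi L/2$. If $\eta$ solves
\eqref{eq:jacobi}, then $f=Z_t^*J\eta$ solves $\ddot f+(1+s)f=0$, and at the
endpoints $\eta\in\Pi$ means $f=0$. So the eigenvalues are
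\[
\frac{L^2}{l^2-L^2},\qquad l\ge1,\quad l\ne L.
\]
Hence $\iota=L-1$, $\sqrt\xi=\pi L$, and
$\sum_r|\lambda_{-r}|^{1/2}\le\int_0^LL(L^2-l^2)^{-1/2}dl=\pi L/2$.
\end{exmpl}

\begin{proof}[Proof of Theorem \ref{thm:capacity}, second part]
(i) Put $\gamma^2=4\sum\rho_l/(\pi d)$. The numbers $4\rho_l/(\pi\gamma^2)$ have
sum $d$. By the Schur--Horn theorem they are the nonzero eigenvalues of a real
symmetric $d\times d$ matrix with unit diagonal. This is the Gram matrix of unit
vectors $e_1,\dots,e_d\in\R^m$, and $\sum e_ne_n^T$ has the same nonzero
eigenvalues.

Let $Z_t=\gamma e^{-it}e_n$ on $I_n=[\pi(n-1),\pi n)$, for $n=1,\dots,d$. Then $G$
is the direct sum of two copies of $\frac\pi2\gamma^2\sum e_ne_n^T$, so the
nonzero eigenvalues of $\cA$ are $\pm i\rho_l$ and $\|\cA\|_1=\pi\gamma^2d/2$.
Define $\cV$ by the $d$ conditions $\int_{I_n}v(t)\sin t\,dt=0$. On $\cV$ the form
splits into $d$ copies of Example~\ref{ex:circle} with $L=1$, each multiplied by
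$\gamma^2$. So $\iota=0$ and $\sqrt\xi=\pi\gamma d=\sqrt{2\pi d\|\cA\|_1}$.

(ii) Let $L\to\infty$ in Example~\ref{ex:circle}, where
$\sqrt{d\|\cA\|_1}=O(\sqrt L)$.

(iii) Let $\nu_n=(n\log(n+1))^{-2}$ and $Z_t=\sqrt{\nu_n}\,e^{-it}$ on $I_n$ for
all $n\ge1$. Take $\cV=\cV_\Pi$. On a subspace of codimension $r$ in $\cV$ the
form splits into $r$ nonnegative forms, of $2$-capacities
$\pi^2\nu_1,\dots,\pi^2\nu_r$, and the form on $[\pi r,\infty)$. Thus
$\liminf s^{-1/2}N_+(s)\ge\sum_{n\le r}\sqrt{\nu_n}$ for every $r$, and
$r^2\lambda_r\to\infty$. On the other hand \eqref{eq:theta}, applied on
$[\pi r,\infty)$, gives
\[
N_-(s)\le r+\frac s\pi\int_{\pi r}^\infty|Z_t|^2dt\le r+sr\nu_r.
\]
For $s=1/\nu_r$ this says that $|\lambda_{-(2r+1)}|<\nu_r$.
\end{proof}

\section{Proof of Theorem \ref{thm:formula}}\label{sec:formula}

We show that a pair of finite index is, up to finite codimension, a direct sum of
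matrix strings, and then compute the asymptotics for a string. The first step lets
$s\to-\infty$ in the Jacobi system, as Remling and Scarbrough \cite{RS} do for
$m=1$. Monotone curves of this kind are familiar in control theory as Jacobi
curves \cite{AB}.

\begin{lemma}\label{lem:monotone}
If $\iota<\infty$, then $[0,1]$ can be cut into finitely many intervals with the
following property. On each of them, after a constant unitary change of
coordinates in $\C^m$,
\[
Z_t=\begin{pmatrix}X_t\\-S_tX_t\end{pmatrix}\quad\text{almost everywhere},
\]
where $X\in L^2$ and $S_t$ is a bounded nondecreasing family of symmetric
matrices.
\end{lemma}

\begin{proof}
Let $s_n\to+\infty$. Denote by $U_n(t)$ the unitary matrix of $\Lambda_t^{-s_n}$
and by $-\vartheta_n(t)$ the rotation of this curve on $[0,t]$. By
\eqref{eq:velocity} its velocity is nonpositive. Hence $\vartheta_n$ is
nondecreasing and
\[
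\|U_n(t)-U_n(t')\|\le2|\vartheta_n(t)-\vartheta_n(t')|.
\]
By \eqref{eq:minmax} and \eqref{eq:theta}, $\vartheta_n\le\pi(d+\iota)$. By
Helly's theorem we may assume that $\vartheta_n$ and $\Lambda_t^{-s_n}$ converge
for every $t$, to $\vartheta$ and $\Lambda_t$. Again by \eqref{eq:theta},
\[
\int_0^1|Z_t^*JP_t^{-s_n}|^2dt\le\frac{\pi(d+\iota)}{s_n}\longrightarrow0.
\]
By dominated convergence $Z_t^*J$ vanishes on $\Lambda_t$ for almost every $t$.
This means that the image of $Z_t$ lies in $\Lambda_t$.

Remove finitely many points from $[0,1]$ so that $\vartheta$ oscillates by less
than $\pi/8$ on each remaining open interval $I$. Fix $t_0\in I$ and choose
unitary coordinates in which $\Lambda_{t_0}=\R^m$. On a compact subinterval of $I$
containing $t_0$, and for large $n$, we have $\|U_n(t)-I\|<\sqrt2$. So
$\Lambda^{-s_n}_t$ is the graph of a symmetric matrix $-S_n(t)$ of norm at most
$1$. This matrix $S_n$ is nondecreasing in $t$, because the velocity is
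nonpositive. Both properties pass to the limit.
\end{proof}

Denote by $\cI$ integration from the left endpoint of an interval. The next proof
follows the approximation method of Birman and Solomyak.

\begin{lemma}\label{lem:string}
Let $I$ be a bounded open interval, $X\in L^2(I)$ an $m\times k$ matrix, and $S$ a
bounded nondecreasing family of symmetric $m\times m$ matrices. Let $j=2q+2$. The
counting function $N$ of the form
\[
v\mapsto\int_I\langle x,dS\,x\rangle,\qquad x=\cI X\cI^qv,
\]
on $L^2(I,\R^k)$ satisfies
$\pi s^{-1/j}N(s)\to\int_I\tr(X_t^*\dot S_tX_t)^{1/j}dt$ as $s\to+\infty$.
\end{lemma}

\begin{proof}
Write $dS=b^*b\,d\nu$, where $\nu$ is the sum of Lebesgue measure and the trace of
the singular part of $dS$. The form is $\|Tv\|^2$, with $T=b\,\cI X\cI^q$ taking
values in $L^2(\nu)$. Let $s_r$ denote singular values, and put
$\Delta(T)=\limsup r^{q+1}s_r(T)$. By Ky Fan's inequality $\Delta^{1/(q+2)}$ is
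subadditive, and both the upper and the lower limit of $r^{q+1}s_r(T)$ are
continuous with respect to it \cite[\S11.6]{BS}.

Choose at most $2r$ points so that each complementary open interval carries at
most the fraction $1/r$ of both $|X|^2dt$ and $|b|^2d\nu$. The condition that
$\cI Xf$ vanish at these points has codimension at most $2mr$. Under it, the
Cauchy--Schwarz inequality gives $\|b\,\cI Xf\|\le\|b\|\|X\|\|f\|/r$. Since
$s_r(\cI)=O(1/r)$, we conclude that
\begin{equation}\label{eq:bilinear}
\Delta(b\,\cI X\cI^q)\le C\|b\|_{L^2(\nu)}\|X\|_{L^2},
\end{equation}
where $C$ does not depend on $b$ and $X$.

Let $b_0$ be the restriction of $b$ to a Lebesgue null set carrying the singular
part. There is a finite union of intervals $O$ such that $\|X1_O\|$ and
$\|b_01_{I\setminus O}\|$ are as small as we wish. The operator
$b_01_O\,\cI X1_{I\setminus O}\,\cI^q$ has finite rank, and \eqref{eq:bilinear}
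applies to the two remaining pieces of $b_0\cI X\cI^q$. So
$\Delta(b_0\cI X\cI^q)=0$. We may therefore take $\nu$ to be Lebesgue measure and
$b=\dot S^{1/2}$.

We must show that $\pi s^{-1/j}N(s)\to\int_I\tr(X^*b^*bX)^{1/j}dt$. This integral
is continuous in $(b,X)\in L^2\times L^2$. So by \eqref{eq:bilinear} it suffices
to treat step functions, with values $b_n,X_n$ on intervals $I_n$. In that case
$T$ differs by an operator of finite rank from $\bigoplus_nb_nX_n\cI^{q+1}$.
Comparison with the periodic primitive shows that the singular values of the scalar
operator $\cI^{q+1}$ on $I_n$ are asymptotic to $(|I_n|/\pi r)^{q+1}$. Adding the
counting functions gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:formula}]
Let $v_l=\cI^lv$, and let $Q^{(l)}$ be the form built from $Z^{(l)}$ in place of
$Z$. If $Z\in W^{1,2}$ and $v_1(1)=0$, integration by parts gives, as in
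\cite[Lemma 1]{B},
\begin{equation}\label{eq:parts}
Q(v)=\int_0^1\langle v,A_1v_1\rangle\,dt
+\int_0^1\langle v_1,A_2v_1\rangle\,dt+Q^{(1)}(v_1).
\end{equation}
Iterating, $Q(v)=Q^{(q)}(v_q)$ whenever $v_1(1)=\dots=v_q(1)=0$. The corresponding
functions $v_q$ are dense in $L^2$, and $Q^{(q)}$ is continuous on $L^2$. So the
dimension of the subspaces of $L^2$ on which $Q^{(q)}$ is negative definite is
bounded.

If the kernel $(Z^{(q)}_t)^*JZ^{(q)}_\tau$ is zero there is nothing to prove.
Otherwise write it as $\tilde Z_t^*J\tilde Z_\tau$, where $\tilde Z$ has
independent rows, and apply Lemma~\ref{lem:monotone} to $\tilde Z$. On each
interval $I$ of the resulting partition,
\begin{equation}\label{eq:kernel}
\big(Z^{(q)}_t\big)^*JZ^{(q)}_\tau=X_t^*(S_\tau-S_t)X_\tau.
\end{equation}
Almost every $t$ is a point of differentiability of $S$ and an $L^2$ Lebesgue
point of $X$. At such a point \eqref{eq:Aj} holds with
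$A_j(t)=X_t^*\dot S_tX_t\ge0$.

Now impose that $v_1,\dots,v_q$ vanish at the points of the partition and that
$\int_I\tilde Z_tv_q(t)\,dt=0$ for each $I$. These are finitely many conditions,
so they do not affect the capacity, and under them the form splits. On $I$ the
function $x=\cI X\cI^qv$ vanishes at both endpoints. By \eqref{eq:kernel} and
Fubini's theorem, the contribution of $I$ is
\[
\iint_{\tau<t}\langle\dot x(t),(S_\tau-S_t)\dot x(\tau)\rangle\,d\tau\,dt
=\int_I\langle x,dS\,x\rangle.
\]
Apply Lemma~\ref{lem:string} and sum over the intervals.
\end{proof}

\begin{rmrk}
Suppose that $Z$ is piecewise $W^{1,2}$, with $A_1\equiv0$ and $A_2\ge0$. The
index may be infinite. However, $Q^{(1)}$ is a Hilbert--Schmidt form, so
\eqref{eq:parts} on each piece gives $\lambda_{-r}=O(r^{-5/2})$. Thus
Theorem~\ref{thm:capacity} covers all the piecewise analytic pairs of \cite{B}
which satisfy the Goh and generalized Legendre conditions. We do not know whether
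the formula of Theorem~\ref{thm:formula} for $q=0$ holds under the hypothesis of
Theorem~\ref{thm:capacity} alone.
\end{rmrk}

\begin{proof}[Proof of Proposition \ref{prop:higher}]
Let $j=2l$. Fix a real monic polynomial $p$ of degree $l$ whose roots are simple
and lie on the imaginary axis. For $\omega\ge1$ consider the operator
$\mathcal L=\omega^lp(\omega^{-1}\frac d{dt})$, whose formal adjoint is
$(-1)^l\mathcal L$. Let $y=Kv$ be the solution of $(-1)^l\mathcal L^2y=v$ with
zero Cauchy data at $t=0$. The kernel of $K$ is $\omega^{1-j}g(\omega(t-\tau))$,
where $g$ is an odd solution of $p(\frac d{dt})^2g=0$ which does not depend on
$\omega$. This kernel is analytic, antisymmetric and of rank $j$. Since
$|g(t)|\le C(1+|t|)$, we get $\|\cA\|_1=O(\omega^{2-j})$, which tends to zero as
$\omega\to\infty$.

Define $\cV$ by $y(1)=\dots=y^{(l-1)}(1)=0$. On $\cV$ we have
$\langle v,K\tilde v\rangle=\int_0^1\mathcal Ly\,\mathcal L\tilde y\,dt$, which is
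symmetric and nonnegative. Near the diagonal the kernel is
$(-1)^l(t-\tau)^{j-1}/(j-1)!$ plus terms of higher order. So
$A_1=\dots=A_{j-1}=0$ and $A_j=1$, and the $j$-capacity is $1$ by
Theorem~\ref{thm:formula}.
\end{proof}

\section{Proof of Theorem \ref{thm:eigenvalue}}\label{sec:eigenvalue}

The idea is to follow the angles between two solutions of the Jacobi system, one
with $s=1/\lambda_r$ and one with $s$ close to $-\infty$. The first has to rotate
by at least $\pi r$. The second rotates by at most $\pi D$ and nearly contains the
image of $Z_t$.

\begin{proof}[Proof of the inequality]
Assume $\lambda_r>0$. Put $s=1/\lambda_r$ and let $s'>0$. Consider the curves
$\Lambda^+_t=\Lambda^s_t$ and $\Lambda_t^-=\Lambda_t^{-s'}$, and extend them to
$t\in[1,2]$ as follows. Keep $\Lambda^+$ fixed, and decrease each angle
$\alpha_l(-s')$ of $\Lambda^-$ linearly to
$\pi\lfloor\alpha_l(-s')/\pi\rfloor$. Then $\Lambda_2^-=\Pi$. The total rotation
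of $\Lambda^-$ is $-\pi D'$, where $D'$ is an integer and
$D'\le N_-^\Pi(s')+m\le D$.

Let $\chi_l(t)$ be continuous angles of $\Lambda^+_t$ with respect to
$\Lambda_t^-$, with $\chi_l(0)=0$, and let $e_l$ be the corresponding basis of
$\Lambda^-_t$. Put
\[
b_l^+=\dot\Lambda^+(e^{i\chi_l}e_l)\ge0,\qquad b_l^-=-\dot\Lambda^-(e_l)\ge0.
\]
For a continuous $\pi$-periodic function $f$ and $F(\chi)=\int_0^\chi f$ we have
\begin{equation}\label{eq:F}
\sum_lF(\chi_l(2))=\int_0^2\sum_lf(\chi_l)(b_l^++b_l^-)\,dt.
\end{equation}
Indeed, let $W=U^+(U^-)^{-1}$. For $f=1$ and $f=e^{2in\chi}$, the identity follows
by differentiating $\arg\det W$ and $\tr W^n$. The general case follows by uniform
approximation.

Choose
\[
\beta=\frac{\pi D}{2(r+D)},\qquad\kappa=\frac1{\sin^2\beta},\qquad
f(\chi)=\max\Big\{\kappa-\frac1{\sin^2\chi},\,0\Big\}.
\]
Then $0\le f\le\kappa$ and $(\kappa-f(\chi))\sin^2\chi\le1$, and
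\begin{equation}\label{eq:Fpi}
F(\pi)=\kappa(\pi-2\beta)-2\cot\beta=\frac{\kappa\pi r}{r+D}-2\cot\beta.
\end{equation}
For $t\le1$, \eqref{eq:velocity} gives
$b_l^+=s\,|\cos\chi_l\,Z_t^*Je_l-\sin\chi_l\,Z_t^*e_l|^2$. Hence
\[
\sum_l(\kappa-f(\chi_l))\,b_l^+\le s|Z_t|^2+3\kappa s\,|Z_t|\,|Z_t^*JP_t^{-s'}|.
\]
By \eqref{eq:theta}, the integral of the last term is $O(s'^{-1/2})$. For $t>1$ we
have $b_l^+=0$. Integrating, and using \eqref{eq:a} and \eqref{eq:F}, we obtain
\begin{equation}\label{eq:calibration}
2as+O(s'^{-1/2})\ge\kappa\,\theta(s)-\sum_lF(\chi_l(2)).
\end{equation}

Write $\alpha_l(s)=\pi n_l+\delta_l$ with $n_l$ an integer and $0\le\delta_l<\pi$.
Then $r'=\sum n_l=N_+^\Pi(s)\ge r$. Since $\Lambda_2^-=\Pi$, the angles
$\chi_l(2)$ agree with the $\delta_l$ modulo $\pi$, up to order, and their sum is
$\theta(s)+\pi D'$. So the right-hand side of \eqref{eq:calibration} equals
\[
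r'\big(\kappa\pi-F(\pi)\big)-D'F(\pi)+\sum_l\big(\kappa\delta_l-F(\delta_l)\big).
\]
As $0\le f\le\kappa$, this is at least $\kappa\pi r-(r+D)F(\pi)$, which is
$2(r+D)\cot\beta$ by \eqref{eq:Fpi}. Letting $s'\to\infty$ gives
\eqref{eq:eigenvalue}.
\end{proof}

\begin{proof}[Proof of sharpness]
Take $m=k=1$ and $\beta$ as above. Let $Z_t=e^{-i(2n-1)\beta}$ on $[n-1,n)$, for
$n=1,\dots,r+D$. The number $e^{4i\beta}$ is an $(r+D)$-th root of unity different
from $1$. So $G=\frac12(r+D)I$ and $\|\cA\|_1=\frac12(r+D)$.

On each interval the flow of \eqref{eq:jacobi} is a shear along $Z_t$. It lowers
by $s$ the cotangent of the angle from $Z_t$ to $\Lambda^s_t$. For $s=2\cot\beta$
this angle goes from $\beta$ to $\pi-\beta$, and the next jump of $Z$ brings it
back to $\beta$ modulo $\pi$. Hence $\theta(s)=(r+D)(\pi-2\beta)=\pi r$. By
Lemma~\ref{lem:oscillation}, the $r$-th eigenvalue on $\cV_\Pi$ is
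$\frac12\tan\beta$, which is the right-hand side of \eqref{eq:eigenvalue}.

For $s<0$ the line $\Lambda^s_t$ cannot cross the direction of $Z_t$, whose
argument decreases and stays above $-\pi D$. So $\theta(s)>-\pi D$, and the index
on $\cV_\Pi$ is at most $D-1$. The form has finite rank. We can therefore take for
$\cV$ a subspace of codimension $D-1$ in $\cV_\Pi$ which contains the positive
eigenvectors and is orthogonal to the negative ones. Then $d=D$ and $\iota=0$.
\end{proof}

\section{The Morse index of a totally singular extremal}\label{sec:control}

Consider an optimal control problem with fixed endpoints on a manifold of
dimension $n$, and a totally singular extremal defined on $[0,T]$. We refer to
\cite[Chapter 20]{AS} and \cite[Section 4]{B} for the construction of its second
variation. In Darboux coordinates it is, up to sign, the form with kernel
\eqref{eq:Z} for a $2n\times k$ matrix $Z_t$. It is taken on the kernel of the
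differential of the endpoint map, which has codimension at most $n$. Replacing
$Z$ by its complex conjugate changes the sign of the kernel, so we may assume that
the second variation is $Q$. Then $A_1\equiv0$ is the Goh condition and $A_2\ge0$
is the generalized Legendre condition.

\begin{cor}
Suppose that $Z\in L^2$ and that the extremal has finite Morse index $\iota$. Then
$A_2(t)$ exists almost everywhere in the sense of \eqref{eq:Aj}, it is
nonnegative, and
\[
\Big(\int_0^T\tr\sqrt{A_2(t)}\,dt\Big)^2\le2\pi(n+\iota)\|\cA\|_1
\le\pi(n+\iota)\int_0^T|Z_t|^2dt.
\]
\end{cor}

\begin{proof}
Combine Theorem~\ref{thm:formula} for $q=0$ with \eqref{eq:index}. For the last
inequality, $\|E^*JE\|_1\le\tr EE^*$ holds in any Darboux coordinates.
\end{proof}

The generalized Legendre condition asks $A_2$ to be nonnegative at each time. The
corollary adds a global condition: if the second variation is nonnegative, then
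$A_2$ cannot be too large compared with $\cA$. For example, suppose that
$|Z_t|\le C$ and $\tr\sqrt{A_2(t)}\ge c>0$ along an extremal defined for all
$t\ge0$. Then its restriction to $[0,T]$ has index at least
\[
\frac{c^2}{\pi C^2}\,T-n.
\]

Finally, for a smooth problem which is affine in the control, $Z_t$ is Lipschitz
along every extremal with bounded measurable control, but it need not have a second
derivative. If $A_1\equiv A_2\equiv0$ and the index is finite,
Theorem~\ref{thm:formula} applies with $q=1$. The next Legendre matrix $A_4$ then
exists almost everywhere, it is nonnegative, and it determines the limit of
$r^4\lambda_r$.

\end{document}
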